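# Sharp event-rate bounds for distributed neurodynamic approaches with an exact consensus penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Luan, Wen and Qin solve constrained distributed optimization problems by penalizing the Euclidean distances between neighboring agents. This penalty is exact, but they replace it by an inexact quadratic one when communication is event-triggered. This paper studies the cost of keeping the exact penalty, with a constant gain and with each link holding its coupling vector between events. Let $n$ be the dimension of the decision variable, and let $\kappa_n$ be the least number of links common to $n$ spanning trees. Suppose that the optimum is interior to the set constraint and that the local subgradients balancing there are unique. If $\kappa_n\ge1$, then for almost every instance every triggering rule needs $\Omega(1/\varepsilon)$ events per unit time to keep the error below $\varepsilon$. For a small gain, at least $\kappa_n$ links each need this rate.

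The order, the number $\kappa_n$ and the graph condition are shown to be sharp for smooth strongly convex costs, inactive constraints, a small gain and a common starting point near the optimum. In that setting, if $\kappa_n=0$, a self-triggered rule converges exponentially to the exact optimum with a bounded event rate on an open set of instances. With a large penalty and suitable link weights, it does so on all such instances if the graph is 3-edge-connected and $n\ge3$, or 4-edge-connected and $n=2$. Neither connectivity can be lowered.

**Keywords** Distributed convex optimization · Exact penalty · Event-triggered mechanism · Lower bound · Unit vector flow

## Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging information with their neighbors. An exact penalty enforces their agreement without auxiliary variables. The authors of [9] obtained exponential convergence in this way for strongly convex costs, and Luan, Wen and Qin [11] treated inequality and set constraints with a Euclidean-norm penalty. Both continuous-time approaches require continuous communication. The event-triggered approach of [11] uses a quadratic penalty instead, whose minimizer in general reaches the optimum only as the penalty parameter tends to infinity. The methods in [2, 7] converge exactly under discrete communication, but they use auxiliary variables. It is therefore natural to ask whether the exact approach of [11] can itself be event-triggered at a bounded rate.

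The closest earlier results concern sign couplings. Zhang, You and Başar [20] bounded the error of a synchronous sign-based method by a multiple of its step size. De Persis and Frasca [3] designed self-triggered ternary controllers for scalar consensus, including a link-by-link version, with a dwell time proportional to the accuracy. That sampling limits the accuracy of a relay is classical in sliding mode control [8]. These results suggest that accuracy $\varepsilon$ always costs an event rate of order $1/\varepsilon$. We show that the answer depends on the graph and on the dimension. The contributions are as follows.

1. We prove a lower bound of order $1/\varepsilon$ for every triggering rule, including rules that know the whole problem. It holds at a constant gain for almost every instance whenever $\kappa_n\ge1$, provided that the optimum is interior to the set constraint and has unique balancing subgradients (Theorem 1). The costs may be nonsmooth and the inequality constraints may be active. The estimates quoted from [3, 20] are upper bounds for particular rules.

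2. For a small gain, at least $\kappa_n$ different links must fire at this rate. Both the rate and this number are attained on an open set of smooth instances (Theorem 2).

3. When $\kappa_n=0$, suitably timed samples can remove chattering altogether. For smooth strongly convex costs, inactive constraints, a small gain and a common start near the optimum, we obtain exponential convergence at a bounded event rate on an open set of instances (Theorem 3). Agents that broadcast their states cannot achieve this when the penalty is large and the local gradients at the optimum are not all zero.

4. In the same setting, with a large penalty and suitable weights, one rule works for all instances if the graph is sufficiently connected. The least edge connectivity that guarantees this is 4 for $n=2$ and 3 for $n\ge3$, while none suffices for $n=1$. With the unit weights of [11], edge connectivity 8 suffices for $n\ge2$, and 3 suffices in high dimension (Theorem 4).

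The proofs use unit vector flows, studied by Jain [6] and Thomassen [17]. They also use the rigidity of parallel redrawings, whose relation to spanning tree packings is known [19].

"Preliminaries" collects notation and known results. "Problem description and equivalent form" defines the model and reduces its rest points to a flow problem. "Main results" contains the lower bounds and the constructions. The last two sections give examples and conclusions.

## Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is an open ball, and $\iota_1,\dots,\iota_n$ is the standard basis of $\mathbb R^n$. The unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\mathbb S_0=\mathbb S\cup\{0\}$. We put $\operatorname{sgn}z=z/\|z\|$ and $\operatorname{sgn}0=0$.

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected. It has $N\ge2$ nodes, $m$ links and weights $a_e>0$. Let $\bar a=\max_i\sum_{e\ni i}a_e$. Orient each link arbitrarily. For $\mathbf x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^{Nn}$ and $e=(i,j)$, put $z_e(\mathbf x)=x_i-x_j$.

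Let $\mathcal Z=\{\mathbf x:\sum_ix_i=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. Define $A:(\mathbb R^n)^{\mathcal E}\to\mathcal Z$ by

$$\langle Au,\mathbf x\rangle=\sum_{e\in\mathcal E}a_e\langle u_e,z_e(\mathbf x)\rangle .$$

Thus $(Au)_i$ is the weighted net outflow of $u$ at node $i$.

**Definition 1** The number $\kappa_n=\kappa_n(\mathcal G)$ is the minimum of $|T_1\cap\dots\cap T_n|$ over spanning trees $T_1,\dots,T_n$ of $\mathcal G$, regarded as sets of links.

A spanning tree omits $m-N+1$ links, so

$$\kappa_n\ge m-n(m-N+1).\tag{1}$$

Moreover, $\kappa_1=N-1$, and $\kappa_n$ is at least the number of bridges. A ring has $\kappa_n=\max\{N-n,0\}$.

**Definition 2** A field $w\in(\mathbb R^n)^{\mathcal E}$ is *rigid* if the conditions $z_e(\mathbf x)\in\mathbb Rw_e$, imposed on all links with $w_e\ne0$, force $x_1=\dots=x_N$.

**Proposition 1** [1, 15] Let $\Phi$ be a finite convex function on a Euclidean space, and let $P_C$ be the projection onto a nonempty closed convex set $C$.

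1. The map $\partial\Phi$ is upper semicontinuous and has nonempty compact convex values.
2. Along an absolutely continuous curve, for almost every $t$, $\frac{d}{dt}\Phi(x(t))=\langle r,\dot x(t)\rangle$ for all $r\in\partial\Phi(x(t))$.
3. If $\nabla\Phi$ is Lipschitz, the speed of a solution of $\dot x=-\nabla\Phi(x)$ is nonincreasing.
4. $\langle P_C(v)-v,\,y-P_C(v)\rangle\ge0$ for all $v$ and all $y\in C$.

In the next three propositions, loops and parallel links are allowed.

**Proposition 2** [14, 18] A graph has $k$ link-disjoint spanning trees if and only if every partition of its nodes into $p$ parts is crossed by at least $k(p-1)$ links. In particular, every $2k$-edge-connected graph has such trees.

Apply this to $\mathcal G$ with each link repeated $n-1$ times. For $n\ge2$, it shows that $\kappa_n=0$ exactly when every partition into $p$ parts is crossed by at least $n(p-1)/(n-1)$ links.

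**Proposition 3**

1. ([12]; see [13, Theorem 1]) The 3-edge-connected graphs are exactly those built from two nodes with three parallel links by the following operations: add a link; subdivide a link and join the new node to an old node; subdivide two distinct links and join the two new nodes.
2. [10] The 4-edge-connected graphs are exactly those built from one node by the following operations: add a link; subdivide two distinct links and identify the two new nodes.

**Proposition 4** [16] A nonnegative vector $s\in\mathbb R^{\mathcal E}$ is a nonnegative combination of indicator vectors of cycles if and only if $s_e\le\sum_{e'\in D\setminus\{e\}}s_{e'}$ for every cut $D$ and every $e\in D$.

## Problem description and equivalent form

The problem considered in [11] is

$$\min\ \sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i\in\mathcal V),\qquad x\in\Omega.\tag{2}$$

Here $f_i$ and the components $g_{il}$ of $g_i$ are convex on $\mathbb R^n$, and $\Omega$ is compact and convex. Put

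$$F_i=f_i+\sigma\sum_l\max\{0,g_{il}\},\qquad F(\mathbf x)=\sum_iF_i(x_i).$$

The penalized problem is

$$\min_{\mathbf x\in\Omega^N}\ F(\mathbf x)+\lambda\sum_ea_e\|z_e(\mathbf x)\|,\tag{3}$$

and its projection dynamics with a constant gain $\beta>0$ is

$$\dot{\mathbf x}\in-\mathbf x+P_{\Omega^N}\big(\mathbf x-\beta(\partial F(\mathbf x)+\lambda Au)\big).\tag{4}$$

The continuous-time approach of [11] has $a_e=1$, $\lambda=\sigma^2$ and $\beta=1$, and $u_e(t)$ is at all times a subgradient of the norm at $z_e(\mathbf x(t))$. Only $u$ requires communication, so we hold $u$ between events. Both ends of a link use the same held vector, which makes the coupling terms cancel in the sum over agents.

**Definition 3** An *execution* is an absolutely continuous solution of (4) on $[0,\infty)$ with a piecewise constant signal $u(t)\in\mathbb S_0^{\mathcal E}$. The component $u_e$ changes only at the *events* of link $e$, and there are finitely many events in bounded time.

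- It is *link-triggered* if $u_e$ is set to $\operatorname{sgn}z_e(\mathbf x(t))$ at time $0$ and at each event of $e$. When $z_e=0$, any element of $\mathbb S_0$ may be used.
- It is a *broadcast* execution if $u_e(t)=\operatorname{sgn}z_e(\hat{\mathbf x}(t))$ for all $e$, where $\hat x_i(t)$ is the state last sent by agent $i$.
- It has a *bounded event rate* if the number of events in $[0,t]$ is $O(t)$ as $t\to\infty$.

**Remark 1** Nothing else is assumed about the event times. Every element of $\mathbb S_0$ is a subgradient of the norm at $0$. We exclude the other subgradients at $0$ because a rule that knew the solution could use them to store an optimal multiplier at time $0$. Methods with auxiliary variables [2, 7] or a vanishing gain [3] are outside this model.

**Assumption 1** Problem (2) has an optimal solution $x^*$ with $B(x^*,3\rho)\subseteq\Omega$ for some $\rho>0$, and $L>0$ bounds the subgradients of all $F_i$ on this ball. With $\mathbf x^*=\operatorname{col}(x^*,\dots,x^*)$, the set $\partial F(\mathbf x^*)\cap\mathcal Z$ consists of one point $\gamma$, called the *profile*.

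For example, the last condition holds if the costs and the active constraints are differentiable at $x^*$, the active gradients are linearly independent, and $\sigma$ is at least the largest Lagrange multiplier.

Adding $\langle c_i,\cdot\rangle$ to each $f_i$, where $c\in\mathcal Z$, leaves (2) unchanged and moves the profile to $\gamma+c$. Accordingly, "almost every instance" refers to Lebesgue measure on the profiles in $\mathcal Z$, with $\lambda$ and the weights fixed.

The constructions need a stronger assumption.

**Assumption 2** Assumption 1 holds, every point of $B(x^*,3\rho)$ is feasible, and each $f_i$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient on $\mathbb R^n$.

We call the gain *small* if

$$\beta(L+\lambda\bar a)\le\rho.\tag{5}$$

In that case the projection in (4) is inactive as long as all $x_i$ lie in $B(x^*,2\rho)$.

Under Assumption 1, a held vector $w\in\mathbb S_0^{\mathcal E}$ makes $\mathbf x^*$ a rest point of (4) if and only if

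$$\gamma+\lambda Aw=0.\tag{6}$$

We call such a $w$ a *unit flow* for $\gamma$. A link that switches rapidly can also produce shorter vectors on average. For $K\subseteq\mathcal E$, we therefore introduce the compact sets

$$U_K=\{u:\ \|u_e\|\le1\ (e\in K),\ \ u_e\in\mathbb S_0\ (e\notin K)\},\qquad\Gamma_K=-\lambda AU_K .$$

**Lemma 1**

1. If $|K|<\kappa_n$, then $\Gamma_K$ has measure zero in $\mathcal Z$.
2. For some $K$ with $|K|=\kappa_n$, every $\gamma$ in a nonempty open subset of $\mathcal Z$ satisfies (6) for some $w$ with $\|w_e\|<1$ on $K$ and $\|w_e\|=1$ off $K$.
3. For almost every $\gamma\in\mathcal Z$, all unit flows for $\gamma$ are rigid.

*Proof* For disjoint $K,Q\subseteq\mathcal E$, restrict $-\lambda A$ to the manifold $(\mathbb R^n)^K\times\mathbb S^Q$, with the other components equal to zero. Taking orthogonal complements, its derivative at $w$ is onto $\mathcal Z$ if and only if

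$$z_e(\mathbf x)=0\ \ (e\in K),\quad z_e(\mathbf x)\in\mathbb Rw_e\ \ (e\in Q)\quad\Longrightarrow\quad x_1=\dots=x_N.\tag{7}$$

For $K=\emptyset$, this is rigidity. By Sard's theorem the critical values of a smooth map form a null set. There are finitely many $Q$, so part 3 follows.

For part 1, by Sard's theorem again, it suffices to show that (7) implies $|K|\ge\kappa_n$. Adding conditions preserves (7), so we may assume $Q=\mathcal E\setminus K$.

Let $\mathcal T\subseteq\mathbb R^{\mathcal E}$ be the space of vectors $(y_i-y_j)_{e=(i,j)}$ with $y\in\mathbb R^N$. Let $[e]$ be the class of the $e$th basis vector in $\mathbb R^{\mathcal E}/\mathcal T$. A relation $\sum_{e\in Q}\alpha_e[e]\otimes w_e=0$ means that some $\mathbf x$ has $z_e=\alpha_ew_e$ on $Q$ and $z_e=0$ on $K$. By (7), all $\alpha_e$ then vanish. Hence

$$\bigwedge_{e\in Q}\big([e]\otimes w_e\big)\ne0 .$$

This exterior product is linear in each $w_e$. It is therefore nonzero for some choice $w_e=\iota_{k(e)}$ of basis vectors. For each $k$, the classes of the links in $Q_k=\{e\in Q:k(e)=k\}$ are then linearly independent.

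The signed indicator of a cut belongs to $\mathcal T$, so $Q_k$ contains no cut. Thus $\mathcal G$ has a spanning tree $T_k$ avoiding $Q_k$. The intersection of $T_1,\dots,T_n$ lies in $K$, which gives $|K|\ge\kappa_n$.

For part 2, take $K=T_1\cap\dots\cap T_n$ of minimum size and $Q=\mathcal E\setminus K$. Put $w_e=0$ on $K$. For $e\in Q$, put $w_e=\iota_k$ for some $k$ with $e\notin T_k$. If $\mathbf x$ satisfies the conditions in (7), its $k$th coordinate is constant along $T_k$, for every $k$. So (7) holds, and the map is open near $w$. $\square$

## Main results

This section first proves the lower bounds and shows that they are attained. It then constructs a rule with a bounded event rate and finds graphs on which that rule needs no knowledge of the profile.

### Lower bounds for event-triggered approaches

**Theorem 1** Let Assumption 1 hold. In each case below there are $c,\varepsilon_0>0$, independent of the execution, such that the conclusion holds for every $\varepsilon\in(0,\varepsilon_0]$ and every interval $I$ of length $T$ on which $\|\mathbf x(t)-\mathbf x^*\|\le\varepsilon$.

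1. Suppose that $\gamma$ has no unit flow. If $\kappa_n\ge1$, this is true for all $\gamma$ outside a compact null set. Then, for any gain, every execution has at least $cT/\varepsilon-1$ distinct event times in $I$.
2. Suppose that $\kappa_n\ge1$, that (5) holds, and that $\gamma$ lies outside the compact null set $\bigcup_{|K|<\kappa_n}\Gamma_K$. Then in every execution there are $\kappa_n$ links that each have at least $cT/\varepsilon-1$ events in $I$.
3. Suppose that $\gamma\ne0$ and $\lambda\min_ea_e>\sum_i\|\gamma_i\|$. Then, on any graph and for any gain, every broadcast execution has at least $cT/\varepsilon-1$ distinct event times in $I$.

*Proof* The assertions about null sets follow from Lemma 1.

Let $U\subset(\mathbb R^n)^{\mathcal E}$ be any compact set with $\gamma\notin-\lambda AU$. If $\xi\in\partial F(\mathbf x^*)$ and $\xi+\lambda Au=0$, then $\xi\in\mathcal Z$ and hence $\xi=\gamma$. So the compact set $\partial F(\mathbf x^*)+\lambda AU$ has a distance $2\delta>0$ from the origin.

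Let $\mathcal C$ be the closed $\delta$-neighborhood of $\partial F(\mathbf x^*)$. It is convex, and

$$\|\xi+\lambda Au\|\ge\delta\qquad(\xi\in\mathcal C,\ u\in U).\tag{8}$$

Choose $\varepsilon_0\le\rho$ so that $\partial F(\mathbf x)\subseteq\mathcal C$ whenever $\|\mathbf x-\mathbf x^*\|\le\varepsilon_0$.

*Case 1.* Take $U=\mathbb S_0^{\mathcal E}$. On an interval $J\subseteq I$ without events, put $\Phi(\mathbf x)=F(\mathbf x)+\lambda\langle Au,\mathbf x\rangle$. For almost every $t\in J$, there is $r\in\partial\Phi(\mathbf x)$ with $\dot{\mathbf x}=P_{\Omega^N}(\mathbf x-\beta r)-\mathbf x$.

If the projection is inactive, (8) gives $\|\dot{\mathbf x}\|\ge\beta\delta$. Otherwise some $x_i+\dot x_i$ lies on the boundary of $\Omega$, and $\|\dot{\mathbf x}\|\ge\rho$. Proposition 1 now yields

$$\frac{d}{dt}\Phi(\mathbf x)=\langle r,\dot{\mathbf x}\rangle\le-\frac{\|\dot{\mathbf x}\|^2}{\beta}\le-\frac{\min\{\beta\delta,\rho\}^2}{\beta}.$$

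On the $\varepsilon_0$-ball around $\mathbf x^*$, the function $\Phi$ has a Lipschitz constant independent of $u\in U$. Hence $|J|\le\varepsilon/c$ for some $c>0$. Since $k$ event times divide $I$ into at most $k+1$ such intervals, $k+1\ge cT/\varepsilon$.

*Case 2.* Take $U=\bigcup_{|K|<\kappa_n}U_K$. Let $K$ consist of the $\kappa_n-1$ links with the most events in $I$, and let $k$ be the largest count among the other links. Some interval $J\subseteq I$ of length at least $T/(mk+1)$ contains no event of a link outside $K$.

By (5), $\dot{\mathbf x}=-\beta(\xi+\lambda Au)$ on $J$, with $\xi(t)\in\mathcal C$. The averages of $\xi$ and $u$ over $J$ lie in $\mathcal C$ and $U_K$, respectively. So (8) gives $2\varepsilon\ge\beta\delta|J|$, and

$$k\ge\frac{\beta\delta T}{2m\varepsilon}-1 .$$

At least $\kappa_n$ links have $k$ or more events.

*Case 3.* Routing $\gamma$ along a spanning tree gives $v$ with $\gamma+\lambda Av=0$ and $\|v_e\|<1$ for all $e$. Let $u_e=\operatorname{sgn}z_e(\hat{\mathbf x})$ for all $e$. If all $\hat x_i$ agree, then $\|\gamma+\lambda Au\|=\|\gamma\|>0$. Otherwise we may translate and scale $\hat{\mathbf x}$ to a unit vector of $\mathcal Z$, and then

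$$\|\gamma+\lambda Au\|\ge\langle\lambda A(u-v),\hat{\mathbf x}\rangle\ge\lambda\sum_ea_e(1-\|v_e\|)\,\|z_e(\hat{\mathbf x})\| .$$

The right side has a positive minimum on the unit sphere of $\mathcal Z$. So the closure $U$ of the set of these vectors $u$ satisfies $\gamma\notin-\lambda AU$, and the argument of Case 1 applies. $\square$

**Corollary 1** Under part 1 of Theorem 1, no execution with a bounded event rate converges to $\mathbf x^*$. An execution with $\|\mathbf x(t)-\mathbf x^*\|=O(e^{-\alpha t})$, $\alpha>0$, has $\Omega(e^{\alpha t})$ events in $[0,t]$. Under part 3, the same holds for broadcast executions.

*Proof* Apply the theorem to the intervals $[t-1,t]$ for large $t$. $\square$

**Theorem 2** Let Assumption 2 and (5) hold. Suppose that $\gamma+\lambda Aw=0$, with $\|w_e\|<1$ on a set $K$ and $w_e\in\mathbb S_0$ off $K$. Start all agents at one point sufficiently near $x^*$. Let the links off $K$ hold $w_e$ forever, and let the links in $K$ sample with period $\tau$. Then

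$$\limsup_{t\to\infty}\|\mathbf x(t)-\mathbf x^*\|=O(\tau)\qquad(\tau\to0).$$

*Proof* Write $y=\mathbf x-\mathbf x^*=y'+y''$, where $y'$ is the orthogonal projection of $y$ onto the subspace $\{z_e=0,\ e\in K\}$. While $\|y\|\le\rho$,

$$\dot y=-\beta(\nabla F(\mathbf x)-\gamma)-\beta\lambda A(u-w),$$

and the last term is orthogonal to that subspace. The speed is bounded, so $\langle u_e,z_e\rangle\ge\|z_e\|-O(\tau)$ on $K$. Hence

$$\lambda\langle A(u-w),y''\rangle\ge2c\|y''\|-C\tau,$$

with $c,C>0$ independent of $\tau$. While $\|y\|\le\varepsilon_1:=\min\{\rho,c/\ell\}$, it follows that

$$\frac1{2\beta}\frac d{dt}\|y''\|^2\le-c\|y''\|+C\tau,\qquad\frac1{2\beta}\frac d{dt}\|y'\|^2\le-\mu\|y'\|^2+\ell\|y'\|\|y''\| .$$

Since $y''(0)=0$, we obtain $\|y''\|\le C\tau/c$ and

$$\|y'(t)\|\le e^{-\beta\mu t}\|y(0)\|+\frac{\ell C\tau}{\mu c}.$$

If $\|y(0)\|\le\varepsilon_1/2$ and $\tau$ is small, these bounds keep $\|y\|<\varepsilon_1$ for all time. $\square$

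**Remark 2** Taking $K=\mathcal E$ shows that the rate $1/\varepsilon$ is attained in this setting whenever $\lambda\min_ea_e>\sum_i\|\gamma_i\|$. Taking $K$ from Lemma 1(2) gives an open set of profiles for which only $\kappa_n$ links fire after time $0$. Thus neither the order nor the number of links in Theorem 1 can be increased.

### A self-triggered approach with a bounded event rate

Holding a unit flow for $\gamma$ requires knowing $\gamma$ exactly. The following rule starts from an approximate flow and corrects it through the timing of its samples.

**Approach I** Choose a rigid $w\in\mathbb S_0^{\mathcal E}$ and $\tau>0$. Set $x_i(0)=x_0$ for all $i$, and $u(0)=w$. Divide time into slots of length $\tau/\beta$, assigned cyclically to the links $e_1,\dots,e_m$. A link with $w_e=0$ never samples again. Any other link $e$ acts as follows in its slot, which starts at $t_0$.

1. Measure $z_e$ at $t_0$. If it is zero, measure again at the middle of the slot. If both values are zero, keep $u_e$ and stop. Otherwise let $t_1$ be the time of the nonzero measurement.
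2. Set $u_e=\operatorname{sgn}z_e$ at each of the three times

$$t_1,\qquad t_2=t_1+\frac{\|z_e(t_1)\|}{8\beta\lambda a_e},\qquad t_3=t_2+\frac{\|z_e(t_2)\|}{2\beta\lambda a_e}.$$

Each link has at most four events in a period of $m$ slots. The initial values are admissible samples, because all $z_e(0)$ vanish. So the execution is link-triggered.

**Remark 3** Waiting for a time proportional to the measured disagreement is an idea from [3]. Here the second waiting time is chosen so that the link's own action cancels the measured disagreement exactly. What remains at $t_3$ was produced by the gradients and the other links. The last sample therefore points in the direction needed to balance them. The first waiting time makes the disagreement contract.

**Theorem 3** Let $w\in\mathbb S_0^{\mathcal E}$ be rigid, and let $\mu,\ell,L,\rho$ be given. For every sufficiently small $\tau>0$ there are $\delta,M>0$, independent of $\lambda$, $\beta$ and the instance, with the following property. Suppose that Assumption 2 and (5) hold, and that

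$$\|x_0-x^*\|\le\rho,\qquad\|\gamma+\lambda Aw\|\le\sqrt N L,\qquad E_0:=\|x_0-x^*\|+\|\gamma+\lambda Aw\|\le\delta\lambda .$$

Then every link finishes within its slot, and Approach I satisfies

$$\|\mathbf x(t)-\mathbf x^*\|\le ME_0\,e^{-\beta\mu t/2}\qquad(t\ge0).$$

In particular, the error stays below $\varepsilon$ after $O(\log(1/\varepsilon))$ events.

For the proof, rescale time by $\beta$ and consider the system without constraints,

$$\dot{\mathbf x}=-r,\qquad r=\operatorname{col}\big(\nabla f_i(x_i)\big)+\lambda Au.\tag{9}$$

At the end we show that its solution stays in the region where (4) and (9) agree. With $\bar x=\frac1N\sum_ix_i$, put

$$\omega=\ell\tau,\quad p=\sqrt N\|\bar x-x^*\|,\quad d=\|\Pi\mathbf x\|,\quad q=\|\Pi r\|/\ell,\quad\Delta=d+\tau\|r\| .$$

Since $\gamma$ and $Au$ lie in $\mathcal Z$, we have $\|r-\Pi r\|\le\ell\|\mathbf x-\mathbf x^*\|$. Therefore

$$\tau\|r\|\le\omega(p+d+q).\tag{10}$$

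Two maps on $\mathbb R^{Nn}$ describe an ideal slot of a link $e=(i,j)$ with $w_e\ne0$. Both keep $x_i+x_j$ and all other components fixed, and they act on $z=x_i-x_j$ by

$$S_e:\ z\mapsto\Big\|\tfrac34z+\tfrac14\|z\|w_e\Big\|\,w_e,\qquad R_e:\ z\mapsto\langle z,w_e\rangle w_e .$$

If $w_e=0$, let both maps be the identity.

**Lemma 2** The maps $S_e$ and $R_e$ are nonexpansive and commute with $\Pi$. If $w$ is rigid, there is $\theta\in(0,1)$ such that

$$\|S_{e_m}\cdots S_{e_1}\mathbf x\|\le\theta\|\mathbf x\|,\qquad\|R_{e_m}\cdots R_{e_1}\mathbf x\|\le\theta\|\mathbf x\|\qquad(\mathbf x\in\mathcal Z).$$

*Proof* Both maps of $z$ are 1-Lipschitz, and $\|x_i\|^2+\|x_j\|^2=\frac12\|x_i+x_j\|^2+\frac12\|z\|^2$. So $S_e$ and $R_e$ are nonexpansive. Each adds to $\mathbf x$ a vector of $\mathcal Z$ that depends only on $z$, so each commutes with $\Pi$.

For $w_e\ne0$, the map $S_e$ strictly decreases the norm unless $z=\|z\|w_e$. The map $R_e$ strictly decreases it unless $z\in\mathbb Rw_e$. In these exceptional cases the point is fixed. If either composition preserves the norm of $\mathbf x\in\mathcal Z$, then each factor fixes $\mathbf x$, and rigidity gives $\mathbf x=0$. Continuity, positive homogeneity and compactness of the unit sphere complete the proof. $\square$

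In the rest of this subsection, $C$ and the constants in $O(\cdot)$ depend only on the weighted graph and on $w$.

**Lemma 3** There is $\eta_0\in(0,1)$, depending only on the weighted graph, with the following property. Let $\omega\le\eta\le\eta_0$. Suppose that $\|u_e-w_e\|\le\eta$ and $\Delta\le\eta\lambda\tau$ just before the slot of $e$. Then the link finishes within its slot. Writing unmarked symbols for values just before the slot and $+$ for values at its end, we have

$$\|\mathbf x^+-S_e\mathbf x\|\le C(\eta d+\tau\|r\|),\qquad\|r^+-R_er\|\le C\ell(\eta q+\Delta),\tag{11}$$

$$\|u_e^+-u_e\|\le C\ell(q+\Delta)/\lambda,\qquad\|\mathbf x(t)-\mathbf x\|\le C\Delta\ \text{ throughout the slot}.\tag{12}$$

*Proof* The hypotheses give $\ell q\le\|r\|\le\eta\lambda$ and $\ell\Delta\le\eta\lambda$. By Proposition 1, $\|r(t)\|$ is nonincreasing between events.

*Case 1: step 2 is not performed.* Then $\|\mathbf x(t)-\mathbf x\|\le\tau\|r\|$ and $\|r(t)-r\|\le\ell\Delta$. This proves the lemma if $w_e=0$.

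Otherwise $z_e(\mathbf x(t))$ vanishes at the start and at the middle of the slot. Hence $S_e\mathbf x=\mathbf x$, and $z_e(r(t))$ has mean zero over the first half of the slot. It follows that $z_e(r)=O(\ell\Delta)$, so $R_er-r=O(\ell\Delta)$. This gives (11) and (12).

*Case 2: step 2 is performed.* Keep the other links frozen until $t_3$. We first check that $t_3$ lies in the slot.

Up to $t_1$ the displacement is at most $\tau\|r\|$, so $z_e(t_1)=O(\Delta)$. Each event changes $r$ by $O(\lambda)$, so the speed is $O(\lambda)$ up to $t_3$. Thus $t_2-t_1=O(\Delta/\lambda)$, then $z_e(t_2)=O(\Delta)$, and then $t_3-t_2=O(\Delta/\lambda)$. For small $\eta_0$, this gives $t_3-t_1\le C\eta\tau<\tau/2$. It also gives $\mathbf x(t)-\mathbf x=O(\Delta)$ on $[t_0,t_3]$.

Define $b(t)=u_e(t)-z_e(r(t))/(2\lambda a_e)$, so that

$$\frac d{dt}z_e(\mathbf x(t))=2\lambda a_e\big(b(t)-u_e(t)\big).\tag{13}$$

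The terms containing $u_e(t)$ cancel in $b(t)$. So $b$ changes only through the gradients, and on $[t_0,t_3]$,

$$b(t)=u_e-\frac{z_e(r)}{2\lambda a_e}+O(\ell\Delta/\lambda)=w_e+O(\eta).\tag{14}$$

Let $b'$ and $b''$ be the averages of $b$ over $[t_1,t_2]$ and $[t_2,t_3]$. Integrating (13) gives

$$z_e(t_2)=\tfrac34z_e(t_1)+\tfrac14\|z_e(t_1)\|\,b',\qquad z_e(t_3)=\|z_e(t_2)\|\,b''.\tag{15}$$

For small $\eta_0$, (14) shows that the first vector is nonzero, and then that the second is nonzero. Therefore $u_e^+=\operatorname{sgn}b''$.

Put $v=b''-u_e$. By (14), $\|v\|\le C\ell(q+\Delta)/\lambda\le C\eta$. Since $u_e$ is a unit vector,

$$\operatorname{sgn}(u_e+v)=u_e+(I-u_eu_e^T)v+O(\|v\|^2).$$

This proves the first bound in (12). Replacing $u_e$ by $w_e$ in the projection and using (14), we obtain

$$u_e^+-u_e=-\frac{(I-w_ew_e^T)z_e(r)}{2\lambda a_e}+O\big(\ell(\eta q+\Delta)/\lambda\big).$$

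Under $\lambda A$, the main term becomes exactly $R_er-r$. The gradients have changed by $O(\ell\Delta)$. So just after $t_3$,

$$r(t_3)=R_er+O\big(\ell(\eta q+\Delta)\big).$$

The displacement during the rest of the slot is consequently at most

$$C\tau(\|r\|+\ell\Delta)\le C(\eta d+\tau\|r\|)\le C\Delta.\tag{16}$$

This proves the second bounds in (11) and (12).

It remains to prove the first bound in (11). The velocities of $x_i+x_j$ and of the other agents do not involve $u_e$. They are $O(\|r\|+\ell\Delta)$ on $[t_1,t_3]$, so their displacements also obey (16). Together with (14) and (15), this gives

$$\mathbf x(t_3)=S_e\mathbf x(t_1)+O(\eta d+\tau\|r\|).$$

The displacements before $t_1$ and after $t_3$ satisfy the same bound, and $S_e$ is nonexpansive. The claim follows. $\square$

*Proof of Theorem 3* The subscript $k$ denotes values just before the $k$th period, which starts at the rescaled time $km\tau$. Let $u^{(k)}$ be the held vector at that time.

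By (11), one slot satisfies

$$\|r^+\|\le C(\|r\|+\ell\Delta),\qquad q^+\le C(q+\Delta),\qquad\Delta^+\le C_1\Delta$$

with a constant $C_1\ge1$. A link changes its held vector only in its own slot. So Lemma 3 applies to all slots of period $k$ if

$$\|u^{(k)}-w\|\le\eta,\qquad\Delta_k\le C_1^{-m}\eta\lambda\tau.\tag{17}$$

Assume (17). At the start of each slot in this period,

$$\Delta\le C\Delta_k,\qquad q\le C(q_k+\Delta_k),\qquad\|r\|\le C(\|r_k\|+\ell\Delta_k).$$

The ideal maps are nonexpansive, so the errors in (11) add up over the $m$ slots. Lemma 2 and (10) give

$$d_{k+1}\le(\theta+C\eta)d_k+C\omega(q_k+p_k),\tag{18}$$

$$q_{k+1}\le(\theta+C\eta)q_k+Cd_k+C\omega p_k.\tag{19}$$

The mean obeys $\dot{\bar x}=-\frac1N\sum_i\nabla f_i(x_i)$, so strong convexity gives $\dot p\le-\mu p+\ell d$ almost everywhere. By (12), $d(t)\le C\Delta_k$ during the period. Hence

$$p_{k+1}\le e^{-\mu m\tau}p_k+C\omega d_k+C\omega^2(q_k+p_k).\tag{20}$$

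Fix $\eta\le\eta_0$ so that the coefficients $\theta+C\eta$ are at most $\theta_1=(1+\theta)/2$. Consider the Lyapunov function

$$V=p+\omega^{1/3}d+\omega^{2/3}q.$$

From (18)–(20),

$$V_{k+1}\le\big(e^{-\mu m\tau}+C\omega^{4/3}\big)p_k+\big(\theta_1+C\omega^{1/3}\big)\big(\omega^{1/3}d_k+\omega^{2/3}q_k\big).$$

Since $\omega=\ell\tau$, for all sufficiently small $\tau$ we have $\omega\le\eta$ and

$$V_{k+1}\le e^{-\mu m\tau/2}V_k.\tag{21}$$

Next we verify (17) by induction. Let $C'$ denote constants that may also depend on $\tau,\mu,\ell$. Initially,

$$d_0=0,\qquad p_0=\sqrt N\|x_0-x^*\|,\qquad q_0\le p_0+\|\gamma+\lambda Aw\|/\ell .$$

If (17) holds in all periods before $k$, then (21) gives

$$p_j+d_j+q_j+\Delta_j\le C'E_0e^{-\mu m\tau j/2}\qquad(j\le k).$$

Summing the first bound in (12) over these periods gives $\|u^{(k)}-w\|\le C'E_0/\lambda$. Since $E_0\le\delta\lambda$, a sufficiently small $\delta$ ensures (17) in period $k$, including $k=0$. So these estimates hold for all $k$. With the second bound in (12), they give the stated rate for (9).

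Finally, (18) and (21) imply $d_{k+1}\le\theta_1d_k+C\omega^{1/3}V_0$. With (10), this gives $\Delta_k\le C\omega^{1/3}V_0$. For every agent and every time,

$$\|x_i(t)-x^*\|\le\frac{V_0}{\sqrt N}+C\omega^{1/3}V_0\le\rho+C\omega^{1/3}(p_0+q_0).$$

Since $p_0+q_0\le\sqrt N(2\rho+L/\ell)$, the right side is less than $2\rho$ for small $\tau$. In this region the inequality penalties vanish, and (5) makes the projection inactive. So, after the time scaling is undone, the solution of (9) is the unique solution of (4) under Approach I. $\square$

**Corollary 2** Fix $\lambda,\mu,\ell,L,\rho$ and a gain satisfying (5). Almost every $\gamma_0\in\mathcal Z$ has a neighborhood $O$ for which one of the following holds.

1. The profile $\gamma_0$ has no unit flow. For each instance satisfying Assumption 2 with profile in $O$, every execution needs $\Omega(1/\varepsilon)$ events per unit time to keep the error below $\varepsilon$.
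2. The profile $\gamma_0$ has a unit flow $w$. Approach I, with this one $w$ and a small $\tau$, converges exponentially at a bounded event rate on all such instances, from every $x_0$ sufficiently near $x^*$.

The profiles of the second kind have positive measure if and only if $\kappa_n=0$.

*Proof* The set $\Gamma_\emptyset$ is compact, so Theorem 1 applies in a neighborhood of every point outside it. For almost every point in it, the unit flows are rigid by Lemma 1(3), and Theorem 3 applies to all nearby profiles. The last assertion follows from parts 1 and 2 of Lemma 1. $\square$

### Initialization independent of the costs

If a rigid field satisfies $Aw=0$, then Theorem 3 no longer ties $w$ to the profile.

**Theorem 4** A rigid $w\in\mathbb S_0^{\mathcal E}$ with $Aw=0$ exists in each of the following cases.

1. $\mathcal G$ is 3-edge-connected and $n\ge3$, with suitable weights depending only on $\mathcal G$.
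2. $\mathcal G$ is 4-edge-connected and $n\ge2$, with suitable weights depending only on $\mathcal G$.
3. $\mathcal G$ is 8-edge-connected and $n\ge2$, with all weights equal to 1.
4. $\mathcal G$ is 3-edge-connected and $n\ge m+3$, with all weights equal to 1.

In each case, given $\mu,\ell,L,\rho$, there are $\tau,\lambda_0>0$ with the following property. For $\lambda\ge\lambda_0$ and a gain satisfying (5), Approach I converges exponentially at a bounded event rate on every instance satisfying Assumption 2, from every $x_0$ with $\|x_0-x^*\|\le\rho$.

*Proof* Suppose that $w$ exists. Then $\|\gamma+\lambda Aw\|=\|\gamma\|\le\sqrt NL$, so Theorem 3 applies with $\lambda_0=(\rho+\sqrt NL)/\delta$.

The support of a rigid field is a connected spanning subgraph, so appending zero coordinates preserves rigidity. It therefore suffices to construct $w$ in the least dimension stated.

A *circulation* is a field with zero unweighted net outflow at every node. In Cases 1 and 2 we construct a rigid circulation $c$ with no zero value, and then take $a_e=\|c_e\|$ and $w_e=\operatorname{sgn}c_e$. We use induction along Proposition 3, together with two observations.

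First, for fields with no zero value, rigidity depends only on the directions and survives small changes of them. Indeed, it says that the quadratic form $\sum_e\operatorname{dist}^2(z_e(\mathbf x),\mathbb Rc_e)$ is positive definite on $\mathcal Z$.

Second, each graph in the induction stays connected when two distinct links $e,e'$ are deleted. So some cycle contains $e$ and avoids $e'$. Adding a small vector along that cycle makes $c_e$ and $c_{e'}$ linearly independent and preserves rigidity.

*Case 1.* On the initial graph, take three pairwise nonparallel vectors with sum zero. A later operation subdivides at most two links, whose values we may assume to be linearly independent. Give both halves of a subdivided link its old value. Give the new link a vector $v\in\mathbb R^3$ outside the span of these values.

The resulting field is rigid. Indeed, suppose that $\mathbf x$ satisfies its conditions. Its restriction to the old nodes satisfies the old conditions, so we may assume that it vanishes there. A new node on a link $e$ then lies in $\mathbb Rc_e$. The condition on the new link and linear independence force the new nodes to be at zero as well.

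To restore conservation, start from the subdivided circulation and send $sv$ around a cycle through the new link. As $s\downarrow0$, the directions tend to those of the rigid field just described. So a small $s>0$ gives a rigid circulation with no zero value.

*Case 2.* The initial graph is trivial, and adding a link is handled as in Case 1. Suppose that $e$ and $e'$ are subdivided and their new nodes are identified. Keeping the old values, chosen to be linearly independent, gives a circulation. It is rigid, because once the old nodes are at zero, the new node lies in $\mathbb Rc_e\cap\mathbb Rc_{e'}=\{0\}$.

*Case 3.* By Proposition 2, there are four link-disjoint spanning trees $T_1,\dots,T_4$. We follow the argument of Jaeger [5]. Pair up the nodes of odd degree in $T_1$, and let $J$ be the symmetric difference of the paths in $T_2$ that join the pairs. Then $H_1=T_1\cup J$ is connected and spanning, and all its degrees are even. Construct $H_2$ from $T_3$ and $T_4$ in the same way.

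Send $\iota_1$ along an Euler tour of $H_1$ and $\iota_2$ along an Euler tour of $H_2$. Put $w_e=0$ elsewhere. Then $Aw=0$. The conditions in Definition 2 place every difference $x_i-x_j$ in $\mathbb R\iota_1\cap\mathbb R\iota_2=\{0\}$, so $w$ is rigid.

*Case 4.* Scale the circulation of Case 1 so that $\|c_e\|^2\le\frac12$, and put $s_e=1-\|c_e\|^2\in[\frac12,1]$. Every cut has at least three links, so Proposition 4 applies to $s$. By Carathéodory's theorem, $s$ is a combination of at most $m$ cycles with coefficients $\alpha_k\ge0$.

For each such cycle, append a coordinate that carries $\sqrt{\alpha_k}$ around it. The result is a circulation $w$ of unit vectors in $\mathbb R^{m+3}$. Suppose that $z_e(\mathbf x)=\zeta_ew_e$ for all $e$. The first three coordinates and the rigidity of $c$ give $\zeta_ec_e=0$. Hence all $\zeta_e$ vanish, and $w$ is rigid. $\square$

**Remark 4** The connectivity 3 in Cases 1 and 4 is best possible, because a ring with $N>n$ has $\kappa_n\ge1$, and a graph with a bridge has $\kappa_n\ge1$ in every dimension. More precisely, the ring shows that connectivity 2 is insufficient in Case 1. In Case 4, a graph with a cut of two links has no rigid $w$ with $Aw=0$: the values across the cut are parallel, so one side can be translated along them. The connectivity 4 for $n=2$ is best possible because $K_{3,3}$ is 3-edge-connected and has $\kappa_2\ge1$ by (1). For $n=1$, every graph has $\kappa_1\ge1$. Whenever $\kappa_n\ge1$, Theorem 1 applies for every choice of weights and penalty parameter. The value 8 is not claimed to be optimal.

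**Remark 5** Jain [6] conjectured that circulations of unit vectors exist in $\mathbb R^3$ on bridgeless graphs and in $\mathbb R^2$ on 4-edge-connected graphs; see [4, 17]. Cases 1 and 2 allow the lengths to be chosen but also require rigidity. They neither use nor prove those conjectures.

## Examples and applications

**Example 1** The first simulation in [11] uses a ring of 20 agents with $n=2$. This graph has $\kappa_2=18$. For a small gain and almost every instance satisfying Assumption 1, at least 18 of its 20 links must each fire $\Omega(1/\varepsilon)$ times per unit time to maintain accuracy $\varepsilon$. Profiles that admit exact convergence at a bounded event rate have positive measure on this ring only when $n\ge20$.

**Example 2** Take the complete graph on five nodes with unit weights and $n=2$. Send $\iota_1$ around the cycle $1,2,3,4,5$ and $\iota_2$ around the cycle $1,3,5,2,4$. As in Case 3 above, this field is rigid and satisfies $Aw=0$.

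Consider an instance satisfying Assumption 2 with $\gamma\ne0$, a large penalty, a small gain and $\|x_0-x^*\|\le\rho$. Approach I has error $O(e^{-\beta\mu t/2})$ with $O(t)$ events. By Corollary 1, a broadcast execution with the same error needs $\Omega(e^{\beta\mu t/2})$ events. Thus sampling the links separately saves an exponential factor on the same problem.

**Example 3** On the graph of Example 2, almost every scalar instance satisfying Assumption 2 needs the rate $\Omega(1/\varepsilon)$, since $\kappa_1=4$. Now append a dummy variable $y\in[-3\rho,3\rho]$ and replace $f_i(x)$ by $f_i(x)+\mu y^2/2$. The optimum becomes $(x^*,0)$, and Assumption 2 holds with a larger $L$. With a large penalty, a small gain and a nearby common start, Approach I solves this equivalent problem exponentially fast at a bounded event rate.

## Conclusion

This paper has studied how far the exact-penalty approach of [11] can be combined with event-triggered communication at a constant gain. Under Assumption 1, almost every instance needs $\Omega(1/\varepsilon)$ events per unit time unless the graph has $n$ spanning trees with no common link. For smooth strongly convex costs, inactive constraints, a small gain and a common start near the optimum, the constructions show that this rate, the number of links that must sustain it, and the graph condition are sharp.

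Approach I assumes exact timing and measurements, and it bounds the event rate without providing a minimum inter-event time. Extending it to active constraints and arbitrary initial states remains open.
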